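# Continuous read-outs and the exponent 3/4: an algorithm and a matching oracle low-degree bound for shallow networks near interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-layer teacher network with $k$ hidden units, Gaussian inputs of dimension $d$, i.i.d. sub-Gaussian weights and a ReLU-like activation, when the sample size $n$ is close to the number $kd$ of weights. Barbier, Camilli, Nguyen, Pastore and Skerk observed numerically that continuous read-outs make such targets easier to learn than discrete ones. We quantify this effect.

If the read-out law has a density and $d^{\epsilon}\le k\le d^{3/4-\epsilon}$, a polynomial-time algorithm learns the target as soon as $n/(kd)\to\infty$. At extensive width with Gaussian read-outs, it recovers $d^{3/4-\epsilon}$ neurons at every positive rate $n/d^2$.

For Gaussian inner weights and noisy labels, we prove a lower bound with the same exponent. It covers predictors that receive the linear and quadratic parts of the target exactly, process them without restriction, and are polynomials of degree $d^c$ in the labels. Near interpolation, they explain no more of the remaining variance than $d^{3/4+\epsilon}$ neurons carry. For finitely supported read-outs, the two bounds meet at width $d^{1/2}$ instead.

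## 1. Introduction

A student network *specialises* when its hidden units align with those of the teacher. Barbier et al. (2025a) analysed this transition for $k=\Theta(d)$ and $n=\Theta(d^2)$ with the replica method. In their picture, the linear and quadratic parts of the target can be learned without specialisation, and they extended the GAMP-RIE algorithm of Maillard et al. (2024) to do so. The higher Hermite components act as noise until individual neurons are found.

Their experiments left a puzzle. With constant or Rademacher read-outs, the time needed to specialise appeared to grow exponentially with $d$. With continuous read-outs, training was easier, and the data could not separate exponential from polynomial growth. Later work predicts how the Bayes-optimal error depends on the read-outs (Barbier et al., 2025b,c; Nguyen and Barbier, 2026), but its evidence on running time is also numerical.

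**Our contributions and related works.** We identify a mechanism by which continuity helps, and bound how much it can give.

**(i)** With continuous read-outs, a typical neuron lies almost entirely in a spectral subspace of the second-order moment matrix whose dimension is about $k^2/d$, in the range $k\ge d^{2/3}$ that decides the threshold. Decomposing a fourth-order tensor in dimension $m$ costs about $km^2$ samples. Equating this cost with $kd$ gives $k=d^{3/4}$ (Theorem 3.1). At extensive width, the same mechanism operates in the tail of the Gaussian read-out law (Theorem 3.2).

**(ii)** Projection onto a polynomially narrow spectral window is not a low-degree operation, so an ordinary low-degree bound would say little about such algorithms. We therefore give the learner the exact second-order matrix, with unlimited computation on it, and restrict only the degree in the labels. In this model, no sub-Gaussian read-out law allows an exponent above $3/4$ (Theorem 3.3).

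Estimating the span of the neurons and then decomposing a tensor inside it is the approach of Zhong et al. (2017), which uses $\tilde O(d)\,\mathrm{poly}(k)$ samples. Defilippis et al. (2026) study the recovery of features of unequal strengths at fixed width. Our localisation lemma is a quantitative form of spectral averaging (Simon and Wolff, 1986). Its scale is the one familiar from the Rosenzweig–Porter model (von Soosten and Warzel, 2019). The tensor rounding follows Ma, Shi and Steurer (2016) and Schramm and Steurer (2017).

That spectral computations can escape low-degree bounds was shown for testing problems by Buhai et al. (2025) and Chen and Li (2026). Our lower bound starts from the cumulant inequality of Schramm and Wein (2022). The main work is to control cumulants of growing order under a spherical-integral measure. For this we use the Weingarten expansion of Collins and Śniady (2006), and loop equations at small coupling as in Collins, Guionnet and Maurel-Segala (2009).

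## 2. Teacher-student setting

The inner weights $W\in\mathbb R^{k\times d}$ and the read-outs $v\in\mathbb R^k$ are independent, with i.i.d. entries from fixed sub-Gaussian laws $P_W$ and $P_v$. Both laws have unit second moment, and $P_W$ is centred. Put $w_i=W_i/\sqrt d$ and $u_i=w_i/|w_i|$. The data are
$$y_\mu=\lambda(x_\mu)+\sqrt\Delta\,Z_\mu,\qquad \lambda(x)=\frac1{\sqrt k}\sum_{i\le k}v_i\,\sigma(w_i\cdot x),\qquad 1\le\mu\le n,$$
with independent standard Gaussian $x_\mu\in\mathbb R^d$ and $Z_\mu\in\mathbb R$, and fixed $\Delta\ge0$. A fresh test pair is denoted $(x_0,y_0)$.

Write $\sigma=\sum_\ell\mu_\ell\mathrm{He}_\ell/\ell!$. Throughout, $\sigma$ is **ReLU-like**: it is Lipschitz, its odd part is linear, and $\mu_2\mu_4\neq0$. Examples are ReLU, leaky ReLU and $|z|$. Define
$$\tilde\sigma=\sigma-\mu_0-\mu_1\mathrm{He}_1-\tfrac12\mu_2\mathrm{He}_2,\qquad g=\mathbb E_{z\sim\mathcal N(0,1)}\tilde\sigma(z)^2>0 .$$
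The function $\tilde\sigma$ is even and orthogonal to polynomials of degree at most three. The constant $g$ is the effective noise $g(1)$ of Barbier et al. (2025a).

Let $\tilde\lambda$ be the network with $\sigma$ replaced by $\tilde\sigma$. Then $\lambda-\tilde\lambda$ is a quadratic polynomial determined by $v$ and
$$S_1=v^\top W/\sqrt k,\qquad S_2=W^\top\mathrm{diag}(v)W/\sqrt k .$$

An **oracle predictor of degree $D$** is a polynomial $\hat y$ of degree at most $D$ in $y_1,\dots,y_n$ whose coefficients are arbitrary measurable functions of $(x_0,\dots,x_n,v,S_1,S_2)$. We set
$$\mathcal E_D=\inf_{\hat y}\ \mathbb E(y_0-\hat y)^2-\Delta .$$

*Notations.* $\|\cdot\|$ is the operator norm for matrices and the Gaussian $L^2$ norm for functions. "With high probability" (w.h.p.) means probability $1-o(1)$. "Overwhelming probability" means $1-O(d^{-C})$ for every $C$. Algorithms are randomised, use real arithmetic, and know the parameters of the model.

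## 3. Results: efficient specialisation and its limit

**Theorem 3.1 (Learning the whole network).** *Fix $\epsilon>0$. Let $d^\epsilon\le k\le d^{1-\epsilon}$ and $n/(kd)\to\infty$. Suppose that either*

*(a) $P_v$ has a density and $n\ge d^\epsilon k^5/d^2$, or*

*(b) $n\ge d^\epsilon k^3$.*

*Then a polynomial-time algorithm returns $\hat\lambda$ with $\|\hat\lambda-\lambda\|\to0$ in probability.*

The sample condition in (a) is automatic for $k\le d^{3/4-\epsilon}$, and the one in (b) for $k\le d^{1/2-\epsilon}$.

**Theorem 3.2 (Extensive width).** *Let $k/d\to\gamma$ and $n/d^2\to\alpha$, with $\alpha,\gamma>0$ arbitrary, and let $P_v=\mathcal N(0,1)$. For every $\epsilon>0$, a polynomial-time algorithm returns w.h.p. at least $d^{3/4-\epsilon}$ unit vectors, each within $o(1)$ of $\pm u_i$ for a different neuron $i$. It also returns a function $F$ such that, w.h.p.,*
$$\|\tilde\lambda-F\|^2\le\|\tilde\lambda\|^2-d^{-1/4-\epsilon}.$$

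**Theorem 3.3 (Lower bound).** *Let $P_W=\mathcal N(0,1)$, $\Delta>0$ and $k=O(d)$. For every $\epsilon>0$ there is $c>0$ such that the following hold for $D\le d^c$ and large $d$.*

*(a) For every sub-Gaussian $P_v$,*
$$\mathcal E_D\ \ge\ g-d^\epsilon\,\frac{(d+n/k)^{3/4}}{k}.$$

*(b) If $P_v$ has finite support and $n\le d^{-\epsilon}k^3$, then $\mathcal E_D\ge g-d^\epsilon/k$.*

For $kd\ll n\le kd^{1+o(1)}$, Theorems 3.1 and 3.3 give the following picture under their common assumptions.

| Read-out law | Vanishing error in polynomial time | $\mathcal E_{d^c}\ge g-o(1)$ |
|---|---|---|
| finite support | $k\le d^{1/2-\epsilon}$ | $k\ge d^{1/2+\epsilon}$ |
| with a density | $k\le d^{3/4-\epsilon}$ | $k\ge d^{3/4+\epsilon}$ |

At extensive width with $n=\Theta(d^2)$, oracle predictors explain at most $d^{-1/4+\epsilon}$ of the higher-order variance. Theorem 3.2 attains this exponent for Gaussian read-outs. For finitely supported read-outs, the bound drops to $d^{-1+\epsilon}$.

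## 4. Evaluation of the achievable error by spectral localisation

We prove Theorems 3.1 and 3.2 together. We may assume $n\le d^4$ and $\epsilon<1/10$. Put $\delta=\epsilon/100$.

**The second-order matrix.** Standard sub-Gaussian estimates (Vershynin, 2018) give, with overwhelming probability, for all $i\ne l$,
$$|v_i|\le\log d,\qquad \big||w_i|-1\big|+|u_i\cdot u_l|\le\frac{\log d}{\sqrt d},\qquad \sum_iu_iu_i^\top\preceq C_0I, \tag{1}$$
with a constant $C_0\ge1$. They also show that if a set $I$ is selected using only $v$, the Gram matrix of $(u_i)_{i\in I}$ is within $C(\sqrt{|I|}+\log d)/\sqrt d$ of the identity. W.h.p. $|v|^2\le2k$, so $\lambda$ is $O(1)$-Lipschitz.

Group the samples in pairs $(x,y),(x',y')$ and set $\bar y=y-y'$. Given the teacher, $\bar y$ is centred and $O(1)$-sub-Gaussian. Averaging over the first half of the pairs, define
$$A=\frac{\sqrt k}{\mu_2}\,\mathrm{avg}\big[\bar y\,(xx^\top-I)\big].$$
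Let $A_i$ be the contribution of neuron $i$ to this linear function of the labels, and let $B_i=A-A_i$. The matrix $B_i$ is independent of $(v_i,W_i)$.

Given the teacher, the mean of $A_i$ is $v_iu_iu_i^\top\mu_2(|w_i|)/\mu_2$, where $\mu_\ell(r)=\mathbb E\,\sigma(rz)\mathrm{He}_\ell(z)=\mu_\ell+O(|r-1|)$. Truncate $\bar y$ at $\log d$, and apply Bernstein's inequality to $\bar y((a\cdot x)^2-1)$ on a $1/4$-net of unit vectors $a$. Doing the same for each neuron separately gives, w.h.p.,
$$\Big\|A-\sum_iv_iu_iu_i^\top\Big\|\le C\sqrt{\frac{kd}n}+\frac{C\log^2d}{\sqrt d},\qquad \max_i\|A_i-v_iu_iu_i^\top\|\le\frac{C\log^2d}{\sqrt k}. \tag{2}$$

We next choose deterministic $t\ge\rho$, $\zeta\to0$ and $j$, with $\rho,\zeta\ge1/\log d$, so that w.h.p., for all $i$,
$$|B_iu_i|\le\zeta\rho,\qquad \|B_i\|\le C\log d,\qquad B_i\text{ has at most }j\text{ eigenvalues outside }[-t,t]. \tag{3}$$

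For Theorem 3.1, take $j=k$ and $t=\rho=\zeta=(kd/n+1/\log d)^{1/8}$. By (1) and (2), $B_i$ is within $Ct^4$ of a matrix of rank below $k$, and $|B_iu_i|\le Ct^4$.

For Theorem 3.2, take $j=d^{3/4-\epsilon/2}$ and define $t_0\asymp\sqrt{\log d}$ by $k\,\mathbb P(|v_1|>t_0)=j/2$. Set $\rho=(\log d)^{3/8}$, $\zeta=(\log d)^{-1/16}$ and $t=t_0+\rho$. The sampling error and the neurons with $|v_l|\le(\log d)^{1/4}$ contribute $O((\log d)^{1/4})$ to $B_i$ in norm. The other neurons number at most $de^{-\sqrt{\log d}/3}$. Their Gram matrix is therefore $I+o(1/\log d)$, and they contribute $o(1)$ to $B_iu_i$. Removing the at most $j$ neurons with $|v_l|>t_0$ leaves a matrix of norm at most $t$. This proves (3).

**Localisation.** A norm-based perturbation bound only places $u_i$ in a window of width $|B_iu_i|$. Averaging over the read-out gives a much narrower one.

**Lemma 4.1.** *Let $0<\zeta\le1/100$, $0<\eta\le\rho/5$ and $m\in\mathbb N$. Let $B$ be symmetric with at most $j$ eigenvalues outside $[-t,t]$, and let $\Pi$ project onto their eigenvectors. Let $u$ be a unit vector with $|Bu|\le\zeta\rho$ and $\nu:=|\Pi Bu|^2\le\zeta t\eta$.*

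*There is a set $\mathcal N\subset\mathbb R$, determined by $(B,u)$, of Lebesgue measure at most $C(\nu/(\eta\zeta^2)+j\eta/m)$, with the following property. Suppose that*
$$v\notin\mathcal N,\qquad |v|\ge t':=\frac{t+2\rho}{1-2\zeta},\qquad \|A-B-vuu^\top\|\le\zeta\eta,$$
*with $A$ symmetric. Then for some $E$ with $|E|\ge t+\rho$, the matrix $A$ has at most $m$ eigenvalues in $[E-3\eta,E+3\eta]$, and its spectral projector $P$ on $[E-\eta,E+\eta]$ satisfies $|u-Pu|\le6\zeta$.*

*Proof.* For $|E|\ge t+\rho$, put $z=E+\mathrm i\eta$, $\chi=(z-B)^{-1}Bu$ and $h(E)=|\Pi\chi|^2$. The spectral theorem gives
$$|\chi|^2\le\zeta^2+h,\qquad \int h\,dE\le\frac{\pi\nu}\eta,\qquad |u^\top\chi|\le\zeta+\frac{\nu}{t\eta}\le2\zeta .$$
Define $\psi=(u+\chi)/(1+u^\top\chi)$ and $V=z/(1+u^\top\chi)=1/(u^\top(z-B)^{-1}u)$. Then
$$(z-B)\psi=Vu,\qquad u^\top\psi=1,\qquad |\psi-u|^2\le2(\zeta^2+h).$$
It follows that $\operatorname{Im}V=\eta|\psi|^2$. Also $|dV/dE|=|\psi^\top\psi|\le2+2h$.

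Call $E$ bad if $h(E)>\zeta^2$, or if $B$ has at least $m$ eigenvalues within $4\eta$ of $E$. The bad set has measure at most $\pi\nu/(\eta\zeta^2)+8j\eta/m$. Let $\mathcal N$ be its image under $\operatorname{Re}V$. Integrating the bound on $|dV/dE|$ gives the stated bound on the measure of $\mathcal N$.

We have $|V|\le t'$ at $E=\pm(t+\rho)$, and $\operatorname{Re}V\to\pm\infty$ as $E\to\pm\infty$. Hence $v=\operatorname{Re}V(E)$ for some $E$, and this $E$ is not bad. There $|\psi-u|\le2\zeta$, and
$$(B+vuu^\top-E)\psi=\mathrm i\eta\,(\psi-|\psi|^2u)$$
has norm $\eta|\psi||\psi-u|$. Thus $|(A-E)\psi|\le4\zeta\eta$, so $|\psi-P\psi|\le4\zeta$ and $|u-Pu|\le6\zeta$. The eigenvalue count follows from rank-one interlacing and Weyl's inequality. ∎

A *window* is an interval $[E-2\eta,E+2\eta]$, with $E\in\eta\mathbb Z$ and $|E|\ge t$, that contains between $1$ and $m$ eigenvalues of $A$. Neuron $i$ is *localised* if $|u_i-Pu_i|\le6\zeta$ for the spectral projector $P$ of some window.

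For Theorems 3.1(a) and 3.2, choose
$$\eta=d^\delta(j/d+k^{-1/2}),\qquad m=\lceil d^\delta j\eta\rceil .$$
By independence, $\mathbb E[\,|\Pi B_iw_i|^2\mid B_i]=\operatorname{Tr}(\Pi B_i^2)/d$. By Markov's inequality, the event that (3) holds for $i$, $|w_i|\ge1/2$ and $\nu>d^{\delta/2}j/d$ has probability $o(1)$. This event is independent of $v_i$.

When $\nu\le d^{\delta/2}j/d$, Lemma 4.1 applies and $\mathcal N$ has measure at most $d^{-\delta/3}$. Conditionally on $|v_i|\ge t'$, the read-out falls in $\mathcal N$ with probability $o(1)$. In Theorem 3.1(a) this follows from absolute continuity. In Theorem 3.2 the conditional density is $O(\sqrt{\log d})$. With (2) and Markov's inequality, we conclude:

> W.h.p., all but an $o(1)$ fraction of the neurons with $|v_i|\ge t'$ are localised.

For Theorem 3.1(b), take $\eta=t^2$ and $m=k$. The same conclusion follows directly from $|(A-v_i)u_i|\le Ct^4$. In all three cases the hypotheses imply
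$$\eta\le\zeta\rho,\qquad m^2\le d^{-\delta}n/k. \tag{4}$$

**Lemma 4.2.** *Using the second half of the pairs, a polynomial-time algorithm returns w.h.p. one pair $(\hat v_i,b_i)$ for each neuron in a set $J$ containing all localised neurons, and nothing else. Uniformly over $J$, we have $|\hat v_i|\ge t$, $\hat v_i/v_i\to1$ and $|b_i\mp u_i|\to0$.*

The proof is in Appendix A. In Theorem 3.2, $t'=(1+o(1))t_0$, so $|J|\ge jd^{-o(1)}\ge d^{3/4-\epsilon}$. This proves its first claim.

**The predictor.** Put $V_J=k^{-1}\sum_Jv_i^2$. In Theorem 3.1, $V_J\to1$. In Theorem 3.2, every $|v_i|$ with $i\in J$ is of the same order $\sqrt{\log d}$ as $\max_l|v_l|$. In both cases $(u_i)_J$ has Gram matrix $I+o(1)$.

Let $(q_i)_J$ be the orthonormal family closest to $(b_i)_J$ in Frobenius norm. Then $\sum_J|q_i\mp u_i|^2=o(|J|)$, and Cauchy–Schwarz gives $\sum_Jv_i^2|q_i\mp u_i|^2=o(kV_J)$. For $p\in\{2,4\}$ define
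$$F_p(x)=\frac1{\sqrt k}\sum_{i\in J}\hat v_i\sum_{\ell\ge p}\frac{\mu_\ell}{\ell!}\mathrm{He}_\ell(q_i\cdot x).$$
Only even $\ell$ contribute, so the signs are irrelevant.

Telescope $q_i^{\otimes\ell}-u_i^{\otimes\ell}$. For $\ell\ge2$, each term retains a factor $q_i$ or $u_i$, and these families have bounded Gram matrices. Hence
$$\Big\|\sum_J\big(\hat v_iq_i^{\otimes\ell}-v_iu_i^{\otimes\ell}\big)\Big\|_F^2=o(kV_J)$$
for each even $\ell\ge2$, with a bound $CkV_J$ uniform in $\ell$. Now use dominated convergence and $\|\sigma(|w_i|\,\cdot)-\sigma\|\to0$. They show that $F_p$ is within $o(\sqrt{V_J})$ of the components of degree at least $p$ of the sub-network $J$.

For Theorem 3.1, the neurons outside $J$ contribute variance $O(k^{-1}\sum_{i\notin J}v_i^2)=o(1)$. Empirical averages of $y$ and $\bar yx$ estimate the components of degrees zero and one with squared error $O(d/n)$. Adding them to $F_2$ proves the theorem.

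For Theorem 3.2, take $F=F_4$, so that $\|F\|^2=(g+o(1))V_J$. Its inner product with the sub-network $J^c$ is at most
$$\frac Ck\max_l|v_l|\sum_{i\in J}|v_i|\sum_{l\notin J}(q_i\cdot u_l)^4=o(V_J),$$
because the inner sum is at most $C_0(|q_i\mp u_i|+o(1))^2$. Therefore $\|\tilde\lambda\|^2-\|\tilde\lambda-F\|^2=(g+o(1))V_J\ge d^{-1/4-\epsilon}$. ∎

## 5. Evaluation of the oracle error by hidden rotations

We prove Theorem 3.3. Assume $\epsilon<1/10$, put $\delta=\epsilon/100$, and assume that the claimed bound is positive, since otherwise there is nothing to prove.

The letter $K$ denotes quantities of the form $((D+1)\log d)^{C}$, where $C$ depends on $\delta$ and may change from line to line. We choose $c$ last, so that each of the finitely many $K$'s is at most $d^{\delta/100}$.

We use the following result (Schramm and Wein, 2022, Theorem 2.2 and Fact 1.1). Suppose that we observe $X+Z\in\mathbb R^n$, with $Z$ standard Gaussian and independent of $(T,X)$. Then every polynomial $\hat T$ of degree at most $D$ in the observation satisfies
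$$\mathbb E(T-\hat T)^2\ge\mathbb ET^2-\sum_{\alpha\in\mathbb N^n,\ |\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}. \tag{5}$$
Here $\kappa_\alpha$ is the joint cumulant of $T$ and $\alpha_\mu$ copies of each $X_\mu$. Their statement takes $T$ to be a function of $X$. Replacing $T$ by $\mathbb E[T\mid X]$ gives (5).

**Blocks.** A *block* of size $m$ is a set of $m$ neurons whose read-outs have the same sign and whose values $\log|v_i|$ differ by at most $m^{-1/2}$. We form disjoint blocks using only $v$, and write $\mathfrak b$ for their number.

In case (a), set $m_0=d^{10\delta}(d+n/k)^{1/2}$. Positivity of the claimed bound gives $m_0\ll k^{2/3}$. Let $m$ decrease through the powers of two in $[m_0,k^{2/3}]$. At each step, cut $\{1/d\le|v|\le d\}$ into $O(\sqrt m\log d)$ cells of logarithmic width at most $m^{-1/2}$. In each cell, form as many blocks of $m$ unused neurons as possible.

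Each step leaves $O(m^{3/2}\log d)$ unused neurons in the cells. Consequently $\mathfrak b=O(k^{1/3}\log d)$, and with overwhelming probability
$$\sum_{i\text{ unused}}v_i^2\le d^{16\delta}(d+n/k)^{3/4}. \tag{6}$$

In case (b), set $m_0=\lceil d^{-11\delta}k\rceil$. With overwhelming probability, the neurons with non-zero read-out can all be split into blocks of equal read-outs, with sizes in $[m_0,2m_0]$. Then $\mathfrak b\le d^{11\delta}$.

In both cases, all block sizes lie in $[d^{10\delta},d^{1-10\delta}]$, and
$$n\le d^{-20\delta}km_0^2. \tag{7}$$

**What remains hidden.** Fix a block and one of its read-outs $v_*$. Put $s_i=\sqrt{v_i/v_*}$ and $e=s/|s|$, and let $M$ have rows $s_iw_i$. The block contributes to $S_1$ and $S_2$ only through $e^\top M$ and $M^\top M$.

Let $N=m-1$, and let $U\in\mathbb R^{m\times N}$ be an isometry onto $e^\perp$, with rows $U_i$. Draw an independent Haar matrix $O\in\mathrm O(N)$, and set
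$$\bar O=ee^\top+UOU^\top,\qquad M_0=\bar O^\top M .$$
We reveal $v$, all inputs, the unused neurons, and the matrix $M_0$ of every block. This information determines $S_1$ and $S_2$, and hence the coefficients of any oracle predictor.

Put $G=M_0M_0^\top-I$. With overwhelming probability $\|G\|\le C\sqrt{m/d}$. Here we use that either $s_i\equiv1$ or $m\ge\sqrt d$.

The density of $M$ is proportional to $\exp(-\frac d2\sum_is_i^{-2}|M_i|^2)$. So, given the revealed information, the rotations of different blocks are independent, and $O$ has density proportional to $e^{H}$ with respect to Haar measure, where
$$H(O)=N\sum_ia_i\big(U_i^\top OBO^\top U_i+e_i\,U_i^\top O\beta\big), \tag{8}$$
$$a_i=\tfrac{\sqrt m}2(s_i^{-2}-1),\qquad B=-\tfrac{d}{N\sqrt m}U^\top GU,\qquad \beta=-\tfrac{2d}{N\sqrt m}U^\top Ge .$$
In case (b) all $a_i$ vanish, and we set $B=0$ and $\beta=0$. In case (a), $\|B\|$ and $|\beta|$ are $O(\sqrt d/m)$. In both cases,
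$$|a_i|\le1,\qquad \|B\|,|\beta|\le d^{-\delta},\qquad \|B\|\,\|G\|\le Cm^{-1/2}. \tag{9}$$

**Cumulants.** Let $\phi_\mu=\sum_{i\in\text{block}}v_i\tilde\sigma(w_i\cdot x_\mu)$ and $\omega=d^\delta m^{-1/2}$. The main estimate is proved in Appendices B–D.

**Proposition 5.1.** *With probability $1-O(d^{-10})$ over the revealed information, the following holds for every block and every $\alpha$ with $|\alpha|\le D$. If $\alpha$ has $n_1$ entries equal to one and $n_2$ equal to two, then the conditional joint cumulant of $\phi_0$ and $\alpha_\mu$ copies of each $\phi_\mu$ has modulus at most*
$$K^{|\alpha|+1}\,m\,\omega^{2+2n_1+n_2}.$$

*Proof of Theorem 3.3.* Subtract all revealed terms from the labels and from the target. Apply (5) conditionally, with
$$T=k^{-1/2}\sum_{\rm blocks}\phi_0,\qquad X_\mu=(k\Delta)^{-1/2}\sum_{\rm blocks}\phi_\mu .$$
Cumulants add over independent blocks, and $m\omega^2=d^{2\delta}$. With $\omega_0=d^\delta m_0^{-1/2}$, Proposition 5.1 and (7) give
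$$\sum_\alpha\kappa_\alpha^2\le\frac{K\mathfrak b^2d^{4\delta}}k\Big(1+\frac{K\omega_0^4}k+\frac{K^2\omega_0^2}{k^2}+\sum_{s\ge3}\frac{K^s}{k^s}\Big)^n\le\frac{d^{5\delta}\mathfrak b^2}k .$$
Since $\mathbb ET^4=O(k^2)$, the exceptional event contributes $O(1/d)$ to $\mathbb ET^2$.

Given $v$ and $x_0$, the pre-activations $w_i\cdot x_0$ are independent $\mathcal N(0,r^2)$ variables, with $r=|x_0|/\sqrt d$. The function $r\mapsto\operatorname{Var}\tilde\sigma(rz)$ is smooth near $1$, so its expectation is at least $g-O(1/d)$. Therefore
$$\mathcal E_D\ge g\Big(1-\frac1k\,\mathbb E\sum_{i\text{ unused}}v_i^2\Big)-\frac{d^{5\delta}\mathfrak b^2}k-O(1/d).$$
In case (a), use (6) and $\mathfrak b^2\le d^{3/4}$. In case (b), the expected unused mass is negligible and $\mathfrak b^2\le d^{22\delta}$. ∎

## 6. Conclusion and perspectives

For ReLU-like targets near interpolation, continuous read-outs move the width at which our algorithm meets the oracle low-degree bound from $d^{1/2}$ to $d^{3/4}$. At extensive width, Gaussian read-outs allow polynomially many neurons to be found at any sampling rate. These still carry a vanishing share of the variance, and oracle predictors of degree $d^c$ cannot improve the exponent.

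The lower bound concerns a restricted class of predictors, and we do not claim that our algorithm belongs to it. The bound is evidence of hardness, not a proof that exponential time is needed. It also does not address how well GAMP-RIE estimates the quadratic part, which our oracle supplies.

Two questions remain open here. For continuous read-outs and $d^{3/4+\epsilon}\le k\le d^{1-\epsilon}$, our sample bounds leave a gap between $k^{7/3}$ and $k^5/d^2$. Activations with $\mu_3\ne0$ are not covered.

## Appendix A. Decomposition inside a window

We prove Lemma 4.2. Fix a window with centre $E$ and projector $P$. Let $\mathsf H_4$ be the fourth Hermite tensor on the range of $P$. From the second half of the pairs, form
$$\hat{\mathcal T}=\frac{\sqrt k}{\mu_4E}\,\mathrm{avg}\big[\bar y\,\mathsf H_4(Px)\big].$$
Its conditional mean is $\mathcal T=\sum_lc_l\,p_l^{\otimes4}$, where $p_l=Pu_l$ and $c_l=v_l\mu_4(|w_l|)/(\mu_4E)$.

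View these tensors as linear maps on matrices with the Frobenius norm. By hypercontractivity, $\|\mathbb E\,\bar y^2\mathsf H_4^2\|\le Cm^2$. With overwhelming probability, each summand has norm at most $m^2\log^Cd$. Truncation, the matrix Bernstein inequality (Tropp, 2015) and (4) give, for all windows,
$$\|\hat{\mathcal T}-\mathcal T\|\le m\sqrt{k/n}\,\log^Cd\le\zeta/2 .$$

By (2)–(4), $|(A-v_l)u_l|\le2\zeta\rho$ and $\|P(A-E)\|\le2\zeta\rho$. Since $|E|\ge\rho$, it follows that
$$|c_l-1|\,|p_l|=O(\zeta)\quad\text{for every }l. \tag{10}$$

**Initialisation.** Let $\Gamma$ be a matrix with i.i.d. standard Gaussian entries. Then
$$\mathbb E\,\mathcal T(\Gamma)^2=\sum_{l,l'}c_lc_{l'}(p_l\cdot p_{l'})^3\,p_lp_{l'}^\top\preceq2C_0^2I.$$
Indeed, the coefficient matrix is the Hadamard product of the Gram matrix of $(p_l)$, of norm at most $C_0$, with a positive semidefinite matrix whose diagonal is at most $2$ by (10).

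Find a linear map $\mathcal L$ with symmetric values such that
$$\|\mathcal L-\hat{\mathcal T}\|\le\zeta,\qquad \mathbb E\,\mathcal L(\Gamma)^2\preceq3C_0^2I.$$
By Schur complements this is a semidefinite programme, and $\mathcal T$ is strictly feasible. The Gaussian matrix series inequality (Tropp, 2015) gives $\mathbb E\|\mathcal L(\Gamma)\|\le C\sqrt{\log d}$.

Suppose that neuron $i$ is localised in this window, and put $p=p_i/|p_i|$. By (1) and (10), $\mathcal L(pp^\top)=pp^\top+O(\zeta)$. Write $\Gamma=s\,pp^\top+\Gamma^\perp$, where $s$ is standard Gaussian and independent of $\Gamma^\perp$.

By Jensen's and Markov's inequalities, $\|\mathcal L(\Gamma^\perp)\|\le2C\sqrt{\log d}$ with probability at least $1/2$. With probability $d^{-O(1)}$, $s$ exceeds a large constant times this bound. The top eigenvector of $\mathcal L(\Gamma)$ is then within $1/(50C_0)$ of $\pm u_i$. Polynomially many trials therefore produce such a starting point for every localised neuron.

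**Refinement.** Let $b$ be a unit vector in the range of $P$, with $|b\mp u_i|=r$. By (1) and (10),
$$\big|\hat{\mathcal T}(b,b,b,\cdot)-(u_i\cdot b)^3u_i\big|\le C_0r^2+O(\zeta).$$
For $r\le1/(50C_0)$, one normalised power step reduces the distance to at most $r/2+O(\zeta)$. Run $\lceil\log d\rceil$ steps from each starting point.

**Selection.** Accept the result $b$ if $\hat{\mathcal T}(b,b,b,b)\ge1-\sqrt\zeta$. By (10), the left side equals $\sum_l(u_l\cdot b)^4+O(\zeta)$. So every localised neuron yields an accepted vector.

Conversely, let $b$ be accepted. The indices with $|u_l\cdot b|<\zeta$ contribute $O(\zeta^2)$ to the sum. The others number at most $C_0/\zeta^2$, so by (1) their squared overlaps sum to at most $1+o(1)$. Hence $|u_l\cdot b|=1-o(1)$ for some $l$, and (10) gives $E/v_l\to1$.

Finally, keep a maximal family of accepted vectors, over all windows, whose pairwise overlaps have modulus at most $1/2$. Attach to each vector the centre of its window as $\hat v$. ∎

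## Appendix B. Cumulants under the Haar measure

Put $f_i=U_i/|U_i|$. Then $|f_i\cdot f_l|=O(1/m)$ for $i\neq l$.

A *slot* is a random variable $\sum_ia_i\prod_lf_i^\top Oz_l$, with bounded weights $a_i$ and fixed vectors $z_l$. The index $l$ runs over a non-empty set of *legs*. A pairing $\pi$ of the legs of several slots defines a multigraph on those slots. Distinguish one slot as the root. Let $\mathrm{ev}(\pi)$ count the components that avoid the root and in which every slot has an even number of legs.

**Lemma B.1.** *Let $O$ be Haar. Consider slots with $q$ legs in total, where $N\ge4q^2$. Their joint cumulant equals*
$$\sum_\pi c_\pi\prod_{\{l,l'\}\in\pi}\frac{z_l\cdot z_{l'}}N,\qquad |c_\pi|\le(Cq)^{Cq}N^{1-\mathrm{ev}(\pi)},$$
*where the $c_\pi$ do not depend on the vectors $z_l$.*

*Proof.* A *switch* re-pairs the four legs of two pairs. Let $\operatorname{dist}(\pi,\pi')$ be the least number of switches from $\pi$ to $\pi'$. It equals $q/2$ minus the number of loops of $\pi\cup\pi'$. Put $\Xi_{\pi\pi'}=N^{-\operatorname{dist}(\pi,\pi')}$. The Weingarten formula (Collins and Śniady, 2006) reads
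$$\mathbb E\prod_lf_{i_l}^\top Oz_l=\sum_{\pi,\pi'}(\Xi^{-1})_{\pi\pi'}\prod_{\pi}\frac{z_l\cdot z_{l'}}N\prod_{\pi'}f_{i_l}\cdot f_{i_{l'}} .$$

Expand $\Xi^{-1}$ in a Neumann series about the identity. Its terms are chains of pairings from $\pi$ to $\pi'$, with consecutive members distinct. A chain has weight $\pm N^{-L}$, where $L$ is the sum of the consecutive distances. At most $(2q^2)^L$ chains of length $L$ start at $\pi$.

Restricted to pairings that respect a partition of the slots, $\Xi$ is a tensor product over the parts. So the corresponding product of moments is the sum over chains that respect the partition. By Möbius inversion, the cumulant retains exactly the chains whose pairings together connect all slots.

Let $\pi'$ have $b$ components. The sum over the row indices is at most $C^qN^b$: bound the edges outside a spanning forest by one, and use $\sum_l|f_i\cdot f_l|\le C$. We claim that every connecting chain satisfies
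$$b+\mathrm{ev}(\pi)\le L+1. \tag{11}$$

Refine the chain into $L$ single switches. Build a graph with one vertex for each pair of $\pi$, one for each switch, and one for each component of $\pi'$. Each lifetime of a pair gives an edge, from the vertex where it starts to the vertex where it ends. This graph is connected and has $q/2+2L$ edges and $q/2+L+b$ vertices. Its cycle space over $\mathbb F_2$ thus has dimension $L+1-b$.

Let $S$ be a union of components counted by $\mathrm{ev}(\pi)$. Mark the pairs that have exactly one leg in $S$. Every vertex meets an even number of marked edges:

- No pair of $\pi$ is marked.
- At a switch, the incoming and outgoing pairs cover the same four legs.
- Each component of $\pi'$ contains an even number of legs from $S$.

The marked edges therefore form an element of the cycle space. This element depends linearly on $S$. It is non-zero when $S\ne\emptyset$, because the chain connects $S$ to the root. This proves (11).

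To bound $c_\pi$, use (11) for $L\le2q$. For $L>2q$, use $b,\mathrm{ev}(\pi)\le q$ and sum the geometric series. ∎

## Appendix C. Expansion of the tilted measure

Let $\mathbb E_t$ denote expectation under the density proportional to $e^{tH}$, for $0\le t\le1$.

**Lemma C.1.** *Let $X$ be a product of $q$ factors $a^\top Ob$ with $|a|,|b|\le1$. Let $J\ge1$ and $\Lambda=8(q+2J)\le\sqrt N$. For $j\le J$, both the $j$-th Taylor coefficient of $\mathbb E_tX$ at zero and the error at $t=1$ of its Taylor polynomial of degree $j-1$ have modulus at most $2\Lambda^{2q}(24\Lambda^4d^{-\delta})^j$.*

*Proof.* Invariance of Haar measure gives, for smooth $h$,
$$(N-1)\,\mathbb E_0[O_{ia}h]=\mathbb E_0\Big[\partial_{ia}h-\sum_{l,b}O_{ib}O_{la}\partial_{lb}h\Big]. \tag{12}$$

A *factor* is the trace of a word in $O$, $O^\top$ and fixed matrices, containing at least one $O$ or $O^\top$. We require that one fixed matrix has nuclear norm at most one, and that the others have operator norm at most one. A *monomial* is a product of factors, and has modulus at most one. A monomial of degree $p$ with $r$ factors receives weight $\Lambda^{2p-r}\ge1$. We use the weighted $\ell^1$ norm on formal combinations of monomials of degree at most $q+2J$.

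In a non-constant monomial $X$, mark one occurrence of $O$ and apply (12), with $e^{tH}$ included in $h$. The marked occurrence is then contracted or exchanged with one other occurrence. This gives
$$\mathbb E_tX=\mathbb E_t[\mathcal PX]+t\,\mathbb E_t[\mathcal QX],$$
where $\mathcal P$ collects the partners inside $X$ and $\mathcal Q$ those inside $H$. When a trace splits in two, we normalise the new trace by $1/N$. The terms of $\mathcal PX$ are of three kinds:

- A contraction has coefficient at most $2$ and multiplies the weight by at most $\Lambda^{-2}$.
- An exchange that splits a factor has coefficient at most $2$ and multiplies the weight by $\Lambda^{-1}$.
- Any other exchange has coefficient $1/(N-1)$ and multiplies the weight by at most $\Lambda$.

Hence $\|\mathcal P\|\le1/2$. By (8) and (9), $\mathcal QX$ has six terms. Each has coefficient at most $2d^{-\delta}$, raises the degree by at most two, and multiplies the weight by at most $\Lambda^4$. Hence $\|\mathcal Q\|\le12\Lambda^4d^{-\delta}$.

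Write $\mathcal P=\mathcal C+\mathcal P'$, where $\mathcal C$ is the constant part. On constants, set $\mathcal C1=1$ and $\mathcal P'1=\mathcal Q1=0$. The operator $\mathcal R=(1-\mathcal P')^{-1}$ has norm at most $2$ and does not raise the degree. It satisfies
$$\mathbb E_tX=\mathcal C\mathcal RX+t\,\mathbb E_t[\mathcal Q\mathcal RX].$$
Iterating $j$ times gives a polynomial of degree below $j$, plus the remainder $t^j\,\mathbb E_t[(\mathcal Q\mathcal R)^jX]$. The polynomial is therefore the Taylor polynomial, and both bounds follow. ∎

## Appendix D. Proof of Proposition 5.1

Fix a block. Put $z_\mu=U^\top M_0x_\mu$, $\xi_\mu=e^\top M_0x_\mu$ and $Y_{i\mu}=f_i^\top Oz_\mu$. Then
$$\phi_\mu=\sum_i\tau_{i\mu}(Y_{i\mu}),\qquad \tau_{i\mu}(y)=v_i\,\tilde\sigma(r_iy+b_\mu),$$
where $r_i=|U_i|/s_i=1+O(m^{-1/2})$ and $b_\mu=\xi_\mu/|s|$.

Given $M_0$, the $z_\mu$ are independent centred Gaussians with covariance $I+U^\top GU$. With overwhelming probability, $|v_i|,|\xi_\mu|\le\log d$ and $|z_\mu|^2\le2N$. Moreover, for all $\mu\ne\nu$ and $0\le j\le d$,
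$$|z_\mu^\top B^jz_\nu|,\quad |z_\mu^\top B^jz_\mu-\operatorname{Tr}B^j|,\quad \sqrt N\,|z_\mu^\top B^j\beta|\ \le\ N\omega. \tag{13}$$
The fluctuations are controlled by the Hanson–Wright inequality. The mean $\operatorname{Tr}(B^jU^\top GU)$ is $O(\sqrt m)$ by (9) when $j\ge1$. When $j=0$, use $\operatorname{Tr}G=\sum_i(s_i^2|w_i|^2-1)=O(\sqrt m\log d)$.

### D.1. Hermite polynomials

Consider variables $X_s=\sum_ia_{s,i}\mathrm{He}_{q_s}(Y_{i\mu_s})$, with $|a_{s,i}|\le1$, $q_s\ge1$ and $q=\sum_sq_s\le K$. Exactly one of them, the root, uses the input $0$.

Designate some of the inputs that occur as *single*, and some others, different from $0$, as *even*. A single input must be used by only one variable. All variables using an even input must have even degree. Let $q_{\rm si}$ be the total degree on single inputs, and $n_{\rm ev}$ the number of even inputs. We claim that, under the tilted measure,
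$$|\kappa((X_s)_s)|\le K^q\,m\,\omega^{q_{\rm si}/2+n_{\rm ev}}. \tag{14}$$

Take $J=\lceil8q/\delta\rceil$. By Lemma C.1, a moment of total degree $q'$ has Taylor coefficients and remainders of order $j\le J$ bounded by $(Km^2)^{q'}d^{-\delta j/2}$. Insert these expansions in the moment-cumulant formula. Up to an error $K^qd^{-2q}$, the cumulant equals its own Taylor polynomial
$$\sum_{j<J}\frac1{j!}\,\kappa_{\rm Haar}\big((X_s)_s,\underbrace{H,\dots,H}_{j}\big).$$

By (8), $H$ is the sum of a one-leg slot carrying $\sqrt N\beta$ and a two-leg slot carrying the tensor $NB$. Also
$$\mathrm{He}_{q_s}(f_i^\top Oz)=\mathbb E\big(f_i^\top O(z+\mathrm i\gamma_s)\big)^{q_s},$$
with an independent standard Gaussian vector $\gamma_s$ for each $s$. Lemma B.1 therefore applies by multilinearity.

Follow a pairing through the two-leg slots of $H$. It decomposes into closed cycles and paths. A cycle contributes $\operatorname{Tr}B^j$, of modulus at most $N$. It is also a component counted by $\mathrm{ev}(\pi)$, which cancels this factor.

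A path contributes $\hat z^\top B^j\hat z'/N$, where each end is either $z_{\mu_s}+\mathrm i\gamma_s$ or $\sqrt N\beta$. Paths with two $\beta$ ends have modulus at most one. Every other path has $L^q(\gamma)$ norm at most $Cq$. By (13), this improves to $Cq\omega$ unless the path joins two different variables with the same input. For a path that returns to the same variable, the improvement uses that $\gamma_s^\top B^j\gamma_s$ has mean $\operatorname{Tr}B^j$. Call the paths with the improved bound *small*.

Every leg on a single input lies on a small path. An even input has an even number of legs whose paths leave that input, and these paths are small. If there are no such legs, the input supplies a further component counted by $\mathrm{ev}(\pi)$, and we gain $1/N\le\omega$. Each path has two ends, so Hölder's inequality gives the power of $\omega$ in (14). Since $J=O(q)$, all combinatorial factors are at most $K^q$.

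### D.2. Truncating the activation

A moment of $R\le D+1$ of the $\phi_\mu$ is a sum of $m^R$ terms $\mathbb E_Oh(Y)$. Here $h=\prod\tau_{i\mu}^{s_{i\mu}}$ depends on at most $R$ of the variables $Y_{i\mu}$, and its standard Gaussian $L^4$ norm is at most $K^R$. Let $h_{\ge q}$ be its Hermite tail from degree $q$.

We claim that, with probability $1-O(d^{-10})$, for all blocks, all such $h$ and all $q\le K$,
$$|\mathbb E_Oh_{\ge q}(Y)|\le d^{10R-\delta q/8}. \tag{15}$$

Multiplying $O$ on the right by a reflection changes $H$ by at most $6Nd^{-\delta}$. So the density of $O^\top f_i$ on the sphere is at most $\exp(6Nd^{-\delta})$. Let $O'$ be an independent copy of $O$. Concentration on the sphere gives $|f_i^\top OO'^\top f_l|\le d^{-\delta/3}$ for all $i,l$, except with probability $e^{-d^\delta}$.

Fix such $O,O'$ and condition on the $\xi_\mu$. The relevant variables $(Y,Y')$ are then jointly Gaussian. Their mean and covariance are within $Kd^{-\delta/3}$ of $(0,I)$ in Frobenius norm. Their law is therefore obtained by Ornstein–Uhlenbeck smoothing, with correlation $\theta=Kd^{-\delta/6}$, from a Gaussian law whose density relative to the standard one has bounded $L^2$ norm.

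The function $h_{\ge q}\otimes h_{\ge q}$ has only Hermite degrees at least $2q$. Its expectation is thus at most $C\theta^{2q}\|h\|^2$. By hypercontractivity, the exceptional pairs $O,O'$ contribute at most $K^{R+q}e^{-d^\delta}$. Hence
$$\mathbb E_z\big(\mathbb E_Oh_{\ge q}(Y)\big)^2\le K^Rd^{-\delta q/4}.$$
For each $R$ there are at most $d^{5R}$ choices of block, $h$ and $q$. Markov's inequality and a union bound prove (15).

### D.3. Assembling the bound

Let $R=|\alpha|+1$ and $Q=\lceil120R/\delta\rceil$. In the moment-cumulant formula, expand every $h$ into its Hermite components of degree below $Q$ and its tail. By (15), the terms of total degree at least $Q$ contribute at most $K^Rd^{-3R}$, which is within the claimed bound.

To organise the remaining terms, let $\theta$ be a formal variable, and let $\mathsf U_\theta$ multiply Hermite degree $q$ by $\theta^q$. Replace each $\tau_{i\mu}^s$ by $\mathsf U_\theta(\tau_{i\mu}^s)$. The remaining terms are the coefficients of $\theta^0,\dots,\theta^{Q-1}$ in the modified cumulant. Define $p_{i\mu,s}$ by
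$$\sum_{s\ge1}p_{i\mu,s}\frac{t^s}{s!}=\log\sum_{s\ge0}\mathsf U_\theta(\tau_{i\mu}^s)\frac{t^s}{s!}.$$
The modified moments then have the formal generating function
$$\mathbb E_O\exp\Big(\sum_{\mu,s}\frac{t_\mu^s}{s!}\sum_ip_{i\mu,s}(Y_{i\mu})\Big).$$

Take logarithms. The modified cumulant is a sum over the ways of partitioning the copies of each input into groups. Each summand is a joint cumulant of variables $\sum_ip_{i\mu,s}(Y_{i\mu})$, one for each group, where $s$ is the size of the group.

The coefficient of $\theta^q$ in $p_{i\mu,s}$ is a polynomial of degree at most $q$ and of the parity of $q$. Its Hermite coefficients are at most $K^{s+q}$. We therefore obtain at most $K^R$ cumulants of the form treated in D.1. It remains to count the powers of $\omega$.

*An input used once, including the test input.* Designate it single. The coefficient of $\theta^q$ is the degree-$q$ Hermite component of $\tau_{i\mu}$. The function $(r,b)\mapsto\mathbb E\,\tilde\sigma(rz+b)\mathrm{He}_q(z)$ is smooth near $(1,0)$. Since $\tilde\sigma$ is orthogonal to cubic polynomials, this function vanishes there for $q\le3$, and so does its gradient for $q\le1$. The coefficient is thus $O(K\omega^2)$ for $q\le1$ and $O(K\omega)$ for $q=2,3$. Together with the factor $\omega^{q/2}$ from (14), each such input gives $\omega^2$.

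*An input used twice.* If one of its groups carries an odd power of $\theta$, its coefficient contains an odd Hermite coefficient of $\tau_{i\mu}$ or of $\tau_{i\mu}^2$. This is $O(K\omega)$, because $\tilde\sigma$ is even and $|b_\mu|\le\omega$. Otherwise, designate the input even and gain $\omega$ from (14).

Constant terms drop out of cumulants of order at least two. For $\alpha=0$ they sum to $O(Km\omega^2)$. The total is therefore at most $K^Rm\,\omega^{2+2n_1+n_2}$. ∎

## References

- Barbier, J., Camilli, F., Nguyen, M.-T., Pastore, M., Skerk, R. (2025a). Optimal generalisation and learning transition in extensive-width shallow neural networks near interpolation. arXiv:2501.18530.
- Barbier, J., et al. (2025b). Statistical mechanics of extensive-width Bayesian neural networks near interpolation. arXiv:2505.24849.
- Barbier, J., et al. (2025c). Statistical physics of deep learning: optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616.
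- Buhai, R.-D., Hsieh, J.-T., Jain, A., Kothari, P. (2025). The quasi-polynomial low-degree conjecture is false. *FOCS*.
- Chen, X., Li, S. (2026). Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.
- Collins, B., Guionnet, A., Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* 222.
- Collins, B., Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* 264.
- Defilippis, L., Krzakala, F., Loureiro, B., Maillard, A. (2026). Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846.
- Ma, T., Shi, J., Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- Maillard, A., Troiani, E., Martin, S., Krzakala, F., Zdeborová, L. (2024). Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS*.
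- Nguyen, M.-T., Barbier, J. (2026). Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395.
- Schramm, T., Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. *COLT*.
- Schramm, T., Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Simon, B., Wolff, T. (1986). Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.* 39.
- Tropp, J. A. (2015). *An Introduction to Matrix Concentration Inequalities*.
- Vershynin, R. (2018). *High-Dimensional Probability*.
- von Soosten, P., Warzel, S. (2019). Non-ergodic delocalization in the Rosenzweig–Porter model. *Lett. Math. Phys.* 109.
- Zhong, K., Song, Z., Jain, P., Bartlett, P. L., Dhillon, I. S. (2017). Recovery guarantees for one-hidden-layer neural networks. *ICML*.
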